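\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\AX}{\mathcal{AX}}
\newcommand{\vc}[1]{\mathsf{vc}(#1)}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\spnewtheorem{Example}[theorem]{Example}{\bfseries}{\rmfamily}

\title{Short Axiomatization of Finite Algebras\\ with an Edge Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite class $\bA$ of finite algebras of finite signature.
The constructions of Birkhoff and Burghardt axiomatize the equations in
$k$ variables valid in $\bA$ by a set that can be doubly exponential
in $k$.
We show that if $\bA$ has an edge term, as do groups, loops and lattices
with arbitrary further operations, then valid equations of total size
$2^{O(k)}$ suffice, where common subterms are shared.
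These axioms use $O(k)$ variables, and $k+O(1)$ if $\bA$ has a Mal'cev term.
The hypothesis cannot be dropped: we give a finite algebra that needs at
least $2^{2^k-1}$ equations.
If $\bA$ has an edge term, all its quantified equations in $k$ variables
also follow from one valid positive Horn sentence of size $2^{O(k)}$.
\end{abstract}

\section{Introduction}

A finite algebra is given by a few tables, but it obeys infinitely many laws.
To reason about it, one wants a short list of laws from which the others
follow. No finite list need exist. One does exist for the laws in a
bounded number of variables, and the question is then how long it must be.

Birkhoff \cite{Bir35} showed that the equations in $k$ variables valid in a
finite algebra have a finite basis.
Burghardt \cite{Bur14} computed such a basis from a regular tree grammar,
for a finite class $\bA$ of finite many-sorted algebras, and extended it
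to equations with an arbitrary quantifier prefix.
Both constructions write down the operation tables of the free algebra on
$k$ generators. For an algebra with $n$ elements, this free algebra can have
$n^{n^k}$ elements. Its size is doubly exponential in $k$ already for every
finite non-nilpotent group \cite{Hig67}.

We reduce the size of the axiom set to $2^{O(k)}$ for every fixed $\bA$ that
has an \emph{edge term} (Thm.~\ref{main}).
Size is measured with common subterms shared, and the axioms may use
auxiliary variables.
The algebras with an edge term are those with few subpowers \cite{BIM10}.
They include all finite Mal'cev algebras, in particular groups, rings and
loops with arbitrary further operations.
For arbitrary finite algebras, no such reduction is possible:
one fixed algebra needs at least $2^{2^k-1}$ equations,
whatever their length and their number of variables (Thm.~\ref{lower}).

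Some algebras with an edge term have a finite basis for all their
equations, for example finite groups \cite{OP64} and finite lattices with
further operations \cite{Bak77}. For these, Thm.~\ref{main} adds nothing.
Others have none, for example Polin's non-associative ring \cite{Pol76}
and Bryant's group with one constant \cite{Bry82}.
For the whole class, we know of no earlier bound on the number of axioms
that is better than doubly exponential.
Bulatov, Mayr and Szendrei \cite{BMS19} showed that elements of subpowers
have short terms. This shortens each of Birkhoff's axioms, but leaves
their number unchanged.
Jackson \cite{Jac19} obtained short quasi-equations for finite groups by
lifting presentations along a composition series, following \cite{BGK97}.
We also lift along a series, but we have no group operation to work with.
On the negative side, Kozik \cite{Koz04} constructed a finite algebra whose
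equational complexity, in the sense of \cite{MSW08}, is doubly exponential.
That result bounds the length of equations, while Thm.~\ref{lower} bounds
their number.

Our method is to evaluate terms by programs with few registers.
One equation describes the effect of one instruction on all register
contents at once. Induction over programs then replaces the enumeration
of the free algebra.

We give two applications, both for classes with an edge term.
Non-membership in the generated variety has short witnesses
(Cor.~\ref{member}).
All valid quantified equations in $k$ variables follow from one valid
positive Horn sentence of size $2^{O(k)}$ (Thm.~\ref{quant}).

Section~\ref{defs} fixes notation and collects the known results we use.
Section~\ref{upper} proves the upper bound, and Sect.~\ref{low} the lower bound.
Sections~\ref{appvar} and~\ref{appproof} contain the applications.

\section{Definitions and Notations}\label{defs}

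\begin{definition}[Equation, size]
Signatures are finite and domains are nonempty.
Algebras have one sort unless stated otherwise.
The variables of an equation are universally quantified.
An equation is valid in a class if it holds in every member.
The size of a term, or of a set of equations, is the number of its distinct
subterms plus the number of its equations.
The variety generated by a class $\bA$ is denoted by $\vc\bA$.
A positive Horn sentence is a conjunction of equations preceded by an
arbitrary quantifier prefix; its size also counts the quantifiers.
\qed
\end{definition}

\begin{definition}[Edge term]
Let $\kappa\ge2$. A term $e$ with $\kappa+1$ variables is a $\kappa$-edge term
of $\bA$ if the equations
\[
e(y,y,x,x,\dots,x)=x,\quad e(y,x,y,x,\dots,x)=x,\quad
e(x,\dots,x,y,x,\dots,x)=x
\]
are valid in $\bA$. In the last equation, the single $y$ may stand at any
position from the fourth on.
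\qed
\end{definition}

\begin{Example}
A $2$-edge term is a Mal'cev term with its first two variables exchanged.
In a group, $e(x,y,z)=yx^{-1}z$ is one.
In a lattice, the median of the last three of four variables is a
$3$-edge term. Adding operations preserves edge terms.
\qed
\end{Example}

We write $0$ for the least congruence of an algebra.
If $D/\eta$ is subdirectly irreducible, then $\eta^+$ denotes the unique
upper cover of $\eta$, and $\eta^+/\eta$ is the monolith of $D/\eta$.

\begin{theorem}[Properties of algebras with an edge term]\label{known}
Let $\bA$ have an edge term, and let $D\in\vc\bA$ be finite.
\begin{enumerate}
\item\label{k1} \emph{Modularity} \cite[Thm.~4.2]{BIM10}.
The variety $\vc\bA$ is congruence modular.
\item\label{k2} \emph{Commutator} \cite[Ch.~4]{FM87}.
The commutator of congruences of $D$ is monotone, distributes over joins in
both arguments, and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$.
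For $\gamma\le\alpha$, the congruence $\alpha/\gamma$ is abelian iff
$[\alpha,\alpha]\le\gamma$.
\item\label{k3} \emph{Primeness.}
If $D/\eta$ is subdirectly irreducible with non-abelian monolith, then
$\alpha\wedge\beta\le\eta$ implies $\alpha\le\eta$ or $\beta\le\eta$.
(Otherwise $[\eta^+,\eta^+]\le[\alpha\vee\eta,\beta\vee\eta]\le\eta$
by item~\ref{k2}.)
\item\label{k4} \emph{Difference term} \cite[Ch.~5]{FM87}, \cite[Thm.~2.2]{BMS19}.
There is a term $m$, depending only on $\bA$, such that $m(u,u,z)=z$ is valid
and the following holds for each abelian congruence $\mu$ of $D$.
Each $\mu$-block is an affine space over an abelian group, with
$m(v,u,z)=v-u+z$. Each term operation is affine on each product of blocks.
\qed
\end{enumerate}
\end{theorem}

In item~\ref{k4}, let $U$ and $V$ be blocks.
Then $m$ maps $U\times U\times V$ affinely to $V$.
Since $m(u,u,z)=z$, this map has the form $m(v,u,z)=z+\lambda(v-u)$ for a group
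homomorphism $\lambda$.
So for $u,v,v'$ in one block, the map $\tau_{u,v}\colon z\mapsto m(v,u,z)$
is a translation on every block, and
\begin{equation}\label{cocycle}
\tau_{u,v}(u)=v,\qquad \tau_{u,u}=\mathrm{id},\qquad
\tau_{v,v'}\circ\tau_{u,v}=\tau_{u,v'}.
\end{equation}

\begin{definition}[Program, width]
Let $\Omega$ be a signature with a distinguished constant $o$.
An instruction on $c$ registers has the form $w_i:=w_j$ or
$w_1:=f(w_1,\dots,w_r)$, where $i,j,r\le c$ and $f\in\Omega$ has arity $r\ge0$.
Instructions act on $c$-tuples of terms and on $c$-tuples of elements of an
$\Omega$-algebra.
A state is a tuple of ground terms obtained from $(o,\dots,o)$ by finitely
many instructions.
The terms occurring in states on $c$ registers form the set $T_c(\Omega)$;
we say that they have width at most $c$.
A $c$-instance of an equation is a ground instance with both sides in
$T_c(\Omega)$.
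\qed
\end{definition}

\begin{lemma}[Properties of programs]\label{prog}
Let $T=T_c(\Omega)$.
\begin{enumerate}
\item\label{p1} $T$ is closed under subterms and under unary symbols.
\item\label{p2} Any $r$ terms $t_1,\dots,t_r\in T$ form an initial segment of
a state on any number $\ge c+r$ of registers.
In particular, $f(t_1,\dots,t_r)\in T_{c+r}(\Omega)$.
\item\label{p3} If $\bar t\in T^r$ and $z\in T$, then
$g_1(\bar t,g_2(\bar t,\dots g_j(\bar t,z)\dots))\in T_{c+2r+2}(\Omega)$
for any number of symbols $g_i\in\Omega$ of arity $r+1$.
\item\label{p4} Let $\sim$ be an equivalence on $T$ such that
$f(\bar s)\sim f(\bar t)$ whenever both terms lie in $T$ and $s_i\sim t_i$ for
all $i$. If $s,t\in T$ and $s=t$ follows from ground equations contained in
$\sim$, then $s\sim t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~\ref{p1} is immediate.
For item~\ref{p2}, compute the terms one after another in the first $c$
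registers, store each in a further register, and copy them to the front.
For item~\ref{p3}, store $\bar t$ and the current value in $r+1$ registers, and
work in $\max(c,r+1)$ others.
Item~\ref{p4} is the usual congruence closure argument.
The quotient $T/{\sim}$ is a partial algebra.
In any completion of it to an algebra, each term of $T$ evaluates to its
own class.
\qed
\end{proof}

Many-sorted algebras reduce to one-sorted ones by a standard construction.

\begin{definition}[Removing sorts]\label{flat}
For an algebra $B$ with finitely many sorts, let $B^\flat$ have the domain
$\prod_S B_S$ and the following operations.
For each sort $S$, let $\pi_S(y,z)$ be $y$ with its $S$-component taken from $z$.
For each $f\colon S_1\times\dots\times S_r\to S$, let $f^\flat(y,z_1,\dots,z_r)$
be $y$ with its $S$-component replaced by $f(z_1[S_1],\dots,z_r[S_r])$.
\qed
\end{definition}

There are two translations, neither depending on $B$.
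If each variable is split into its components, an equation about $B^\flat$
becomes one equation about $B$ for each sort.
The size grows by a constant factor.
Conversely, an equation $s=t$ of sort $S$ in $x_1,\dots,x_k$ becomes
$\pi_S(x_1,s^\flat)=\pi_S(x_1,t^\flat)$, where $s^\flat$ arises by writing
$f^\flat(x_1,\dots)$ for each $f(\dots)$.
Both translations preserve and reflect truth, also for positive Horn sentences.

\section{Equational Theories of Algebras with an Edge Term}\label{upper}

In this section, $\bA$ is a fixed finite class of finite $\Sigma$-algebras with
a $\kappa$-edge term $e$.
All polynomials, and all constants hidden by $O(\cdot)$, depend only on $\bA$.
A \emph{section} of an algebra is a homomorphic image of a subalgebra.

First, we need short terms for the elements of a product.
Apart from the bound on the width, the next lemma is known
\cite{BIM10,BMS19}. We follow those proofs, but split the coordinates into
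parts of equal size.

\begin{lemma}[Short terms]\label{short}
Let $\Pi$ be a product of at most $N$ sections of members of $\bA$, where $N\ge2$.
\begin{enumerate}
\item\label{s1} Every chain of subalgebras of $\Pi$ has length polynomial in $N$.
\item\label{s2} Let $F\le\Pi$ be generated by a nonempty set $X$.
Then $F$ has a subset $C\supseteq X$ with the following properties, where
polynomial means polynomial in $N+|X|$.
The set $C$ has polynomially many elements, and each is the value of a
$\Sigma$-term in $X$ of polynomial size.
Each element of $F$ is the value of a ground term over $\{e\}\cup C$ of
polynomial size and of width $O(\log N)$. If $\kappa=2$, the width is $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{record} of a nonempty set $C\subseteq\Pi$ consists of
\begin{itemize}
\item the restrictions of elements of $C$ to fewer than $\kappa$ coordinates, and
\item the triples $(j,u_j,v_j)$ such that $u,v\in C$ agree at all coordinates
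below $j$.
\end{itemize}
There are only polynomially many possible entries.

Given $a\in\Pi$, we try to build terms $b^1,b^2,\dots$ over $\{e\}\cup C$ such
that $b^j$ agrees with $a$ at the coordinates $1,\dots,j$.
If a restriction of $a$ to fewer than $\kappa$ coordinates is missing from the
record, we stop. Otherwise we choose $b^1\in C$.

Let $b=b^{j-1}$ be given. If $(j,a_j,b_j)$ is missing from the record, we stop.
Otherwise let $u,v\in C$ witness this triple.
For $I\subseteq\{1,\dots,j-1\}$ we define a term $a^I$ that agrees with $a$ on
$I\cup\{j\}$. If $|I|\le\kappa-2$, we choose $a^I\in C$.
Otherwise we split $I$ into parts $I_2,\dots,I_\kappa$ of nearly equal size,
write $y_i=a^{I\setminus I_i}$, and put
\begin{gather*}
a'=e(u,y_2,v,y_2,\dots,y_2),\qquad b'=e(y_2,y_2,b,y_3,\dots,y_\kappa),\\
a^I=e(a',b',y_2,y_3,\dots,y_\kappa).
\end{gather*}
On $I$, the edge equations show that $a'$ agrees with $y_2$ and that $b'$ agrees
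with $a$. Hence they show that $a^I$ agrees with $a$ there.
At $j$, both $a'$ and $b'$ have the value $e(a_j,a_j,b_j,a_j,\dots,a_j)$,
so $a^I$ has the value $a_j$. We put $b^j=a^{\{1,\dots,j-1\}}$.

The recursion has $\kappa-1$ branches and depth $O(\log N)$.
If $\kappa=2$, its depth is one.
So all $b^j$ have polynomial size.
Keeping $b^{j-1}$ in a spare register and applying Lemma~\ref{prog}.\ref{p2}
along the recursion, we see that they have the stated width.
Call a term over $\{e\}\cup C$ \emph{short} if it meets these two bounds.
We have shown that either $a$ is the value of a short term, or there is a short
term $b$ such that $C\cup\{a,b\}$ has a larger record than $C$.

If $C\subsetneq C'$ are subalgebras, apply this to some $a\in C'\setminus C$.
It shows that $C'$ has a larger record than $C$, which proves item~\ref{s1}.

For item~\ref{s2}, start with $C=X$.
Suppose that some basic operation, applied to values of short terms, gives an
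element $a$ that is not the value of a short term.
Then add $a$ and the corresponding $b$ to $C$.
This needs only polynomially many new subterms, and it can happen only
polynomially often.
In the end, the values of short terms form a subalgebra containing $X$.
\qed
\end{proof}

Next, we treat the variables $x_1,\dots,x_k$ as constants, as in \cite{Bur14}.
It will pay to do this in greater generality.
Let $X$ be a finite set of new constants, let $o\in X$, and write
$\Sigma_X=\Sigma\cup X$.
Let $\cQ$ be a set of $\Sigma_X$-algebras whose $\Sigma$-reducts are sections of
members of $\bA$. Suppose that $|X|,|\cQ|=O(M)$, where $M\ge2$.
From now on, \emph{polynomial} means polynomial in $M$. Put
\[
W=1\ \text{ if }\kappa=2,\qquad W=\lceil\log_2M\rceil\ \text{ otherwise}.
\]

Let $D_\ell$ be the algebra of $\Sigma_X$-terms in $w_1,\dots,w_\ell$, where terms
are identified if they agree throughout $\cQ$.
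It is free in $\vc\cQ$, and it embeds in a product with one factor for each
\emph{evaluation} $(P,\bar a)$, where $P\in\cQ$ and $\bar a\in P^\ell$.
If $\ell=O(W)$, there are only polynomially many evaluations.
By Lemma~\ref{short}, each element of $D_\ell$ then has a term of polynomial size,
and each chain of subalgebras of $D_\ell^2$ has polynomial length.

\begin{definition}[Small system, lifting]\label{system}
A small system for $\cQ$ is a triple $(\Omega,E,c)$ with the following properties.
\begin{itemize}
\item $\Omega$ extends $\Sigma_X$ by polynomially many symbols.
Each has a defining $\Sigma_X$-term of polynomial size, which interprets it in
all algebras of $\cQ$ and of $\vc\cQ$.
\item $E$ is a set of $\Omega$-equations of polynomial size that is valid in $\cQ$.
\item $2\le c=O(W)$, all arities are at most $c$, and the variables of $E$ are
among $w_1,\dots,w_c$.
\end{itemize}
It lifts a small system $(\Omega',E',c')$ for $\cQ'\subseteq\cQ$ if
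$\Omega\supseteq\Omega'$, $c\ge c'$, and the following holds.
Every equation between terms of $T_{c'}(\Omega')$ that is valid in $\cQ$ and follows
from the $c'$-instances of $E'$ also follows from the $c$-instances of $E$.
\qed
\end{definition}

To \emph{introduce a symbol} for an element of $D_\ell$, with $\ell=O(W)$, means to
add a symbol and to give it a defining term of polynomial size for that element.

In the next two lemmas, $\cQ'\subseteq\cQ$, and the members of
$\cQ\setminus\cQ'$ are called \emph{new}. We make three assumptions.
The members of $\cQ$ are pairwise non-isomorphic and have at most $n$ elements.
Each new algebra is subdirectly irreducible and has exactly $n$ elements.
Its proper subalgebras and proper quotients lie in $\cQ'$, up to isomorphism.
We write $\mu_P$ for the monolith of a new algebra $P$.

\begin{lemma}[Lifting over abelian monoliths]\label{abelian}
If all new algebras have abelian monoliths, then every small system
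$(\Omega',E',c')$ for $\cQ'$ is lifted by a small system for $\cQ$.
\end{lemma}

\begin{proof}
Put $\mu_P=0$ for $P\in\cQ'$.
If $u=v$ is valid in $\cQ'$, then $u$ and $v$ have $\mu_P$-related values in every
$P\in\cQ$.

\emph{The groups.}
Let $G_\ell$ consist of all $g(\bar w,z)\in D_{\ell+1}$ such that, for every
evaluation $(P,\bar a)$, the map $g(\bar a,\cdot)$ is a translation on each
$\mu_P$-block.
This is an abelian group under composition in $z$.
Its exponent divides $n!$, and for $\ell=O(W)$ the logarithm of its order is
polynomial. It is therefore a direct product of polynomially many cyclic groups
of bounded order. Each element is a word of polynomial length in their generators.

Let $H$ be such a set of generators for $G_0$.
Introduce a unary symbol for each, and put
\[
\Omega^*=\Omega'\cup H,\qquad T^*=T_{2c'}(\Omega^*),\qquad \ell=3c'.
\]
Let $E^*$ consist of $E'$ and all equations
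\begin{equation}\label{compat}
f(w_1,\dots,w_r)=f(w_1,\dots,h(w_i),\dots,w_r)
\qquad(f\in\Omega',\ h\in H,\ 1\le i\le r).
\end{equation}
The set $E^*$ is valid in $\cQ'$.
So for each equation $u=v$ in $E^*$, the operation
$g_{u,v}(\bar w,z)=m(v,u,z)$ lies in $G_\ell$.
Let $L$ consist of these operations and a set of generators for $G_\ell$ as above.
We obtain $\Omega$ from $\Omega^*$ by introducing a symbol for each element of $L$.

\emph{The axioms.} Let $E$ consist of the following equations.
\begin{itemize}
\item[(A1)] $h(h'(z))=h'(h(z))$ and $h^{\mathrm{ord}(h)}(z)=z$, for $h,h'\in H$.
\item[(A2)] For each $g\in L$, a valid equation $g(o,\dots,o,z)=\omega(z)$, where
$\omega$ is a word in $H$.
\item[(A3)] For each $g\in L$ and each $\Omega^*$-instruction $\sigma$ on $\ell$
registers, a valid equation
\[
g(\sigma\bar w,z)=g_1(\bar w,g_2(\bar w,\dots g_j(\bar w,z)\dots)),
\qquad g_1,\dots,g_j\in L.
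\]
\item[(A4)] $g_{u,v}(\bar w,u)=v$, for each equation $u=v$ in $E^*$.
\end{itemize}
The left sides of (A2) and (A3) lie in $G_0$ and $G_\ell$, respectively.
So these equations exist, with right sides of polynomial length.
There are at most $\ell^2+|\Omega^*|$ instructions, and (A4) is valid by
\eqref{cocycle}. With $c=3\ell+2$ and $z=w_{\ell+1}$, we have a small system
for $\cQ$.

\emph{Correctness.}
Let $B$ be an $\Omega$-algebra satisfying the $c$-instances of $E$.
By Lemma~\ref{prog}, all instances used below are $c$-instances.
Let $Z$ be the set of values in $B$ of the terms of $T^*$.
It is closed under $H$, and (A1) is a presentation of $G_0$.
Hence we get an action $\rho$ of $G_0$ on $Z$.

For $g\in G_\ell$ and an $\ell$-tuple $\bar t$ of ground terms, let
$g[\bar t]\in G_0$ be the operation $g(\bar t,\cdot)$. We claim that
\begin{equation}\label{spec}
g^B(\bar t^B,z)=\rho(g[\bar t])(z)
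\end{equation}
for all $g\in L$, all $z\in Z$, and all states $\bar t$ on $\ell$ registers over
$\Omega^*$.
For the initial state, this is (A2).
If it holds for $\bar t$, then (A3) gives
\[
g^B((\sigma\bar t)^B,z)=\rho(g_1[\bar t])\cdots\rho(g_j[\bar t])(z)
=\rho(g[\sigma\bar t])(z).
\]
This proves the claim.

If $s,t\in T^*$ and $s=t$ is valid in $\cQ'$, then
$\tau_{s,t}=m(t,s,\cdot)$ lies in $G_0$.
Write $s\sim t$ if, in addition, $t^B=\rho(\tau_{s,t})(s^B)$.
By \eqref{cocycle}, this is an equivalence on $T^*$, and
\begin{equation}\label{faithful}
\text{if $s=t$ is valid in $\cQ$, then }\ s\sim t\iff s^B=t^B.
\end{equation}

Consider an instance of an equation $u=v$ of $E^*$ with both sides in $T^*$.
By Lemma~\ref{prog}, it has the form $u(\bar t)=v(\bar t)$ for a state $\bar t$ on
$\ell$ registers.
Since $g_{u,v}[\bar t]=\tau_{u(\bar t),v(\bar t)}$, it follows from (A4) and
\eqref{spec} that $u(\bar t)\sim v(\bar t)$.

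Now let $f(\bar s),f(\bar t)\in T_{c'}(\Omega')$ with $s_i\sim t_i$ for all $i$.
Write $\tau_{s_i,t_i}$ as a word $\omega_i$ in $H$.
Then $\omega_i(s_i)$ and $t_i$ have the same value in $B$ and throughout $\cQ$.
Insert the letters of these words into $f(\bar s)$ one at a time.
Each insertion is an instance of \eqref{compat} with both sides in $T^*$. Hence
\[
f(\bar s)\sim f(\omega_1(s_1),\dots,\omega_r(s_r))\sim f(\bar t),
\]
where the last step uses \eqref{faithful}.

Thus Lemma~\ref{prog}.\ref{p4} applies to the restriction of $\sim$ to
$T_{c'}(\Omega')$. If an equation $s=t$ between such terms follows from the
$c'$-instances of $E'$, then $s\sim t$.
If it is also valid in $\cQ$, then $s^B=t^B$ by \eqref{faithful}.
\qed
\end{proof}

For non-abelian monoliths, there are no translations to use.
Instead, we define the monoliths by equations.
The idea of working with definable congruences comes from finite basis proofs
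such as \cite{BW02}.
Step~2 below is a case of J\'onsson's lemma for modular varieties
\cite[Ch.~10]{FM87}.

\begin{lemma}[Lifting over non-abelian monoliths]\label{nonabelian}
If all new algebras have non-abelian monoliths, then every small system
$(\Omega',E',c')$ for $\cQ'$ is lifted by a small system for $\cQ$.
\end{lemma}

\begin{proof}
Steps 1 to 3 apply to any $\ell=O(W)$.
A \emph{point} is an evaluation $(P,\bar a)$ such that $P$ is new and is generated
by $\bar a$ and the constants.
We identify evaluations that correspond under an automorphism of $P$.

\emph{Step 1: Test equations.}
For a point $p=(P,\bar a)$, let $\eta_p$ be the kernel of the evaluation map
$D_\ell\to P$. Let $\theta_p$ be the meet of the kernels of all other evaluations.
Let $\eta'$ be the meet of the kernels of the evaluations in $\cQ'$.

No other evaluation has its kernel below $\eta_p$.
Otherwise its image, which has at most $n$ elements, would map onto $P$.
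That map would be an isomorphism, and the evaluation would be $p$.
By Thm.~\ref{known}.\ref{k3}, it follows that $\theta_p\not\le\eta_p$.
Moreover, $\theta_p\wedge\eta_p=0$, and $\theta_p\le\eta'\le\eta_p^+$ since
$P/\mu_P$ lies in $\cQ'$.
So $\theta_p\vee\eta_p=\eta_p^+$, and $\theta_p$ is an atom by modularity.

Choose a pair of distinct elements in $\theta_p$, and read it as an equation
$\eps_p(\bar w)$. It generates $\theta_p$.
It fails at $p$ and holds at every other evaluation.

Let $Y$ be a set of points, and let $\alpha$ be a congruence with
$\theta_p\le\alpha\le\eta_p^+$ for all $p\in Y$. Then
\begin{equation}\label{decomp}
\alpha=\alpha_Y\vee\bigvee_{p\in Y}\theta_p,
\qquad\text{where }\alpha_Y=\alpha\wedge\bigwedge_{p\in Y}\eta_p.
\end{equation}
To see this, compare heights in the modular congruence lattice.
Passing from $\alpha$ to $\alpha_Y$, each meet with an $\eta_p$ lowers the height
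by at most one.
Starting from $\alpha_Y$, each join with a $\theta_p$ raises the height, because
the congruence reached before lies below $\eta_p$.
All these joins stay below $\alpha$, so the last one is $\alpha$.

\emph{Step 2: Each subdirectly irreducible quotient $D_\ell/\gamma$ lies in
$\vc{\cQ'}$ or is isomorphic to a new algebra.}
If $\eta'\le\gamma$, the first case holds. So suppose $\eta'\not\le\gamma$.
An evaluation that is not a point has its image in $\vc{\cQ'}$.
Hence $\eta'_Y=0$ for the set $Y$ of all points.
By \eqref{decomp}, some $\theta_p$ is not below $\gamma$, and then
$\gamma\vee\theta_p=\gamma^+$ by modularity.

We have $[\theta_p,\theta_p]=\theta_p$. Otherwise this commutator is $0$, and
$\eta_p^+=\eta_p\vee\theta_p$ gives $[\eta_p^+,\eta_p^+]\le\eta_p$.
Therefore $[\gamma^+,\gamma^+]\not\le\gamma$, and Thm.~\ref{known}.\ref{k3} applies
to $\gamma$. From $\theta_p\wedge\eta_p=0$ we get $\eta_p\le\gamma$.
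Since $\eta_p^+\not\le\gamma$, we conclude $\gamma=\eta_p$.

\emph{Step 3: Certificates.}
Consider an implication in $w_1,\dots,w_\ell$ with polynomially many equations as
premises and with conclusion $s=t$.
Suppose that it holds in all algebras of $\vc{\cQ'}$ and in all new algebras.
Let $\beta$ be the congruence of $D_\ell$ generated by the premises.
By Step~2, the implication holds in $D_\ell/\beta$, so $(s,t)\in\beta$.

Let $R\le D_\ell^2$ be generated by the diagonal and by the premises, taken in both
directions. The subalgebras $R\subseteq R\circ R\subseteq\cdots$ reach $\beta$
after polynomially many steps.
Each pair in $R$ has the form $(\psi(\bar w,\bar u),\psi(\bar w,\bar v))$, where
$\psi$ is a term and the pairs $(u_i,v_i)$ list the premises in both directions.
Changing one argument at a time, we obtain polynomially many equations
\[
s=\psi_1(\bar w,u_1),\quad \psi_1(\bar w,v_1)=\psi_2(\bar w,u_2),\quad\dots,\quad
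\psi_j(\bar w,v_j)=t
\]
that are valid in $\cQ$. Here $\psi_i\in D_{\ell+1}$, and each $u_i=v_i$ is a premise
or a reversed premise. If $j=0$, the list is just $s=t$.
We introduce symbols for the $\psi_i$ and call this list a \emph{certificate}.
In any algebra, the implication holds at each tuple at which its certificate holds.

\emph{Step 4: Defining the monoliths.}
Call a new algebra \emph{named} if the constants alone generate it.
In this step, let $\ell=2$.
Let $Y$ consist of the points $(P,(a,b))$ with $P$ named, $a\ne b$ and
$(a,b)\in\mu_P$.
Let $\delta$ be the congruence of $D_2$ generated by $(w_1,w_2)$.
It is the meet of the kernels of the evaluations $(P,(a,a))$.
So $\theta_p\le\delta\le\eta_p^+$ for all $p\in Y$.

By the bound on chains, $\delta_Y$ is generated by polynomially many pairs.
Read them as a system of equations $\Gamma(w_1,w_2)$.
It holds on all diagonal pairs, and on $\mu_P$ if $P$ is named.
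By \eqref{decomp}, $\Gamma$ and the $\eps_p$ with $p\in Y$ together imply
$w_1=w_2$ throughout $\vc\cQ$.
These $\eps_p$ are valid in $\vc{\cQ'}$ and in the new algebras that are not named.
So $\Gamma$ defines equality in all those algebras.
In particular, it defines equality in $P/\mu_P$.
Hence it defines exactly $\mu_P$ in a named algebra $P$.

\emph{Step 5: The axioms.}
From now on, let $\ell=2c'$; points refer to this $\ell$.
Introduce symbols for the sides of all $\eps_p$ and of all equations in $\Gamma$.
Consider the following implications. A conclusion that is a system counts as one
implication for each of its equations.
\begin{itemize}
\item[(N1)] The relation $\Gamma$ is reflexive, symmetric, transitive, and compatible
with each $f\in\Omega'$.
\item[(N2)] For each point $p$ and each $\Omega'$-instruction $\sigma$ on $\ell$
registers: the $\eps_q(\bar w)$ for all points $q=(P,\bar a)$ with
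$(P,\sigma\bar a)=p$ imply $\eps_p(\sigma\bar w)$.
\item[(N3)] For each equation $u=v$ in $E'$: the $\eps_q(\bar w)$ for all points $q$
whose algebra is not named imply $\Gamma(u,v)$.
\item[(N4)] The system $\Gamma(w_1,w_2)$ and the $\eps_q(\bar w)$ for all points
$q=(P,\bar a)$ with $a_1\ne a_2$ imply $w_1=w_2$.
\end{itemize}
All of them hold in $\vc{\cQ'}$, where $\Gamma$ is equality and where $E'$ and the
test equations are valid.
We check them at a tuple $\bar a$ in a new algebra $P$.
\begin{itemize}
\item (N1) holds because $\Gamma$ defines a congruence of $P$.
\item If the conclusion of (N2) fails, then $(P,\sigma\bar a)=p$.
So $(P,\bar a)$ is a point, and its test equation is a failing premise.
\item If $P$ is named, the conclusion of (N3) holds because $E'$ is valid in
$P/\mu_P$. If $P$ is not named, the premises force $\bar a$ into a proper subalgebra,
where $u=v$ holds.
\item In (N4), suppose $a_1\ne a_2$ and $\Gamma(a_1,a_2)$. Then $P$ is named.
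So $(P,\bar a)$ is a point, and its test equation is a failing premise.
\end{itemize}
Let $E$ consist of certificates for all these implications, and of those ground
equations $\eps_p(o,\dots,o)$ that are valid in $\cQ$.
Let $\Omega$ be $\Omega'$ together with the symbols introduced.
With $c=3\ell+1$, we have a small system for $\cQ$.

\emph{Step 6: Correctness.}
Let $B$ be an $\Omega$-algebra satisfying the $c$-instances of $E$.
In each instance used below, at most two introduced symbols are nested above terms
of $T_\ell(\Omega')$. So it is a $c$-instance by Lemma~\ref{prog}.\ref{p2}.

We claim that, for each state $\bar t$ on $\ell$ registers over $\Omega'$,
\begin{equation}\label{tests}
\text{every $\eps_p(\bar t)$ that is valid in $\cQ$ holds in $B$.}
\end{equation}
For the initial state, these equations are axioms.
If $\eps_p(\sigma\bar t)$ is valid in $\cQ$, then so is each premise
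$\eps_q(\bar t)$ of (N2). These premises hold in $B$ by induction, and hence so does
$\eps_p(\sigma\bar t)$. This proves the claim.

For $s,t\in T_{c'}(\Omega')$, write $s\sim t$ if $\Gamma(s,t)$ holds in $B$.
By (N1), this relation meets the hypothesis of Lemma~\ref{prog}.\ref{p4}.
A $c'$-instance of $E'$ has the form $u(\bar t)=v(\bar t)$ for a state $\bar t$ on
$\ell$ registers. Ground terms cannot generate an algebra that is not named.
So the premises of (N3) at $\bar t$ are valid in $\cQ$, and by \eqref{tests} they hold
in $B$. Hence $u(\bar t)\sim v(\bar t)$.

Finally, let $s=t$ be an equation between terms of $T_{c'}(\Omega')$ that is valid in
$\cQ$ and follows from the $c'$-instances of $E'$. Then $s\sim t$.
Take a state that begins with $s,t$.
At this state, the test equations in (N4) are valid in $\cQ$, so they hold in $B$.
Now (N4) gives $s^B=t^B$.
\qed
\end{proof}

Only a bounded number of liftings is needed, since each one handles all algebras of
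one size and one kind together.

\begin{theorem}[Short axiom sets for ground equations]\label{ground}
Let $\bA$ have an edge term.
Let $\cP$ be a nonempty set of algebras, each obtained from a member of $\bA$ by
interpreting the constants in $X\ne\emptyset$.
Let $M\ge2$ bound $|X|$ and $|\cP|$.
Then there is a set $E$ of $\Sigma_X$-equations that is valid in $\cP$ and implies
every ground equation valid in $\cP$.
It has size polynomial in $M$ and uses $O(\log M)$ variables.
If $\bA$ has a Mal'cev term, it uses $O(1)$ variables.
\end{theorem}

\begin{proof}
If $\bA$ has a Mal'cev term, take $\kappa=2$.
Close $\cP$ under sections, and keep one algebra of each isomorphism type.
This changes no valid equation, and leaves $O(M)$ algebras.

Let $F$ be the subalgebra of $\prod\cP$ generated by the constants.
Choose $C$ by Lemma~\ref{short}.\ref{s2}.
Let $\Omega_0$ extend $\Sigma_X$ by symbols for $e$ and for the elements of $C$.
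Each $a\in F$ is the value of a ground $\Omega_0$-term $\nu(a)$ of width $O(W)$.
Choose $c_0=O(W)$ at least as large as all arities, and such that $T_{c_0}(\Omega_0)$
contains all $\nu(a)$ and all $f(\nu(a_1),\dots,\nu(a_r))$ with $f\in\Sigma_X$.

We now build up $\cP$ in stages, starting from its one-element algebra.
For $n=2,3,\dots$, we add the members with $n$ elements in three stages:
\begin{enumerate}
\item those that are not subdirectly irreducible,
\item those with an abelian monolith,
\item those with a non-abelian monolith.
\end{enumerate}
For the family $\cQ$ reached at each stage, we maintain a small system
$(\Omega,E,c)$ with $\Omega\supseteq\Omega_0$, $c\ge c_0$, and the following property.
Every equation between terms of $T_{c_0}(\Omega_0)$ that is valid in $\cQ$ follows from
the $c$-instances of $E$.

At the start, $(\Omega_0,\{w_1=w_2\},c_0)$ has this property.
Stages of the first kind need no change, since the added algebras are subdirect
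products of earlier ones.
For the other stages we apply Lemmas~\ref{abelian} and~\ref{nonabelian}.
The number of stages depends only on $\bA$, so the final system is small.

In the final set $E$, replace each additional symbol by its defining term.
As subterms are shared, the size remains polynomial.
Let $B$ be a model of the result, and expand it to $\Omega$ by the defining terms.
Then $B$ satisfies
\[
f(\nu(a_1),\dots,\nu(a_r))=\nu(f(a_1,\dots,a_r))
\qquad(f\in\Sigma_X,\ a_i\in F).
\]
So $a\mapsto\nu(a)^B$ is a homomorphism from $F$ to $B$.
Hence $B$ satisfies every ground equation valid in $\cP$.
\qed
\end{proof}

The set $E$ can be computed.
There are finitely many candidates within the bounds, and their validity is decidable.
We search them in parallel for a derivation of the operation tables of $F$.
We claim no bound on the running time.

\begin{theorem}[Short complete axiom sets]\label{main}
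Let $\bA$ be a finite class of finite algebras with an edge term.
For each $k\ge1$, one can compute a set $\AX_k(\bA)$ of equations valid in $\bA$ such
that, for all terms $s,t$ in $x_1,\dots,x_k$,
\[
\bA\models s=t\iff\AX_k(\bA)\models s=t.
\]
This set has size $2^{O(k)}$ and uses $O(k)$ variables.
If $\bA$ has a Mal'cev term, it uses $k+O(1)$ variables.
\end{theorem}

\begin{proof}
Let $X=\{x_1,\dots,x_k\}$, and let $\cP$ consist of all members of $\bA$ with all
interpretations of $X$.
Apply Thm.~\ref{ground} with $M=2^{O(k)}$, and read the $x_i$ in the resulting set as
variables again. This set is valid in $\bA$.
Any model of it, with any values for the $x_i$, satisfies every equation in
$x_1,\dots,x_k$ that is valid in $\bA$.
\qed
\end{proof}

\begin{corollary}[Sorted algebras]\label{sorted}
Let $\bA$ be a finite class of finite many-sorted algebras with an edge term on each
sort. Then its equations in $k$ variables follow from valid equations of total size
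$2^{O(k)}$ in $O(k)$ variables.
\end{corollary}

\begin{proof}
By adding unused variables, we may assume that all the edge terms have the same arity.
The operations $\pi_S$ of Def.~\ref{flat} assemble them into an edge term of
$\{A^\flat\mid A\in\bA\}$.
Apply Thm.~\ref{main} to this class and translate the axioms back.
\qed
\end{proof}

We do not know whether some class with an edge term needs size $2^{\Omega(k)}$.
Nor do we know whether the auxiliary variables can be avoided, or whether congruence
modularity would suffice as a hypothesis.

\section{Equational Theories of Arbitrary Finite Algebras}\label{low}

We now show that, without a hypothesis, the doubly exponential number of equations in
\cite{Bir35,Bur14} cannot be avoided.
The proof uses terms that are equivalent to no other term, a device that goes back to
Perkins \cite{Per69}.

\begin{theorem}[Lower bound]\label{lower}
There is a finite one-sorted algebra of finite signature with the following property.
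For each $k\ge1$, every set of valid equations that implies all its valid equations in
$k$ variables has at least $2^{2^k-1}$ members.
\end{theorem}

\begin{proof}
We define an algebra $A$ with the sorts \emph{selector}, \emph{node} and \emph{output};
the required algebra will be $A^\flat$.
Let $Q=\{0,1,2\}$.
A selector is a pair $(i,\lambda)$ of a direction $i\in\{0,1\}$ and a map
$\lambda\colon Q\to Q$.
A node is a pair $(q,b)$ of a value $q\in Q$ and a flag $b\in\{0,1\}$.
An output is an element of $Q$.
There are two node constants $a_0=(0,0)$ and $a_1=(1,0)$, and two operations
\[
f\big((i,\lambda),(q_0,b_0),(q_1,b_1)\big)=(\lambda(q_i),\,b_0\vee b_1),\qquad
g(q,b)=\begin{cases}q&\text{if }b=1,\\0&\text{if }b=0.\end{cases}
\]
A term of sort node is a binary tree.
Its inner positions carry selector variables, and its leaves carry constants or node
variables. Call it \emph{read-once} if no selector variable occurs twice on a branch.

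\emph{Claim. If $s$ is read-once, and $s$ and $t$ have the same $Q$-value under all
assignments, then $s$ and $t$ are the same term.}

Fix a direction for each selector variable.
This selects one branch in $s$ and one in $t$.
Taking all maps to be the identity shows that both branches end in the same constant or
variable. Let $q$ be its value.
Choose $\lambda$ such that $q$, $\lambda(q)$ and $\lambda^2(q)=\lambda^3(q)$ are distinct.
Assign $\lambda$ to one variable and the identity to all others.
This shows that each variable occurs equally often on both branches, that is, at most
once. Assigning different constant maps to two variables, and the identity to the
others, shows that they occur in the same order.
So the two branches coincide.
Since $s$ is read-once, each of its branches is selected by some choice of directions.
The claim follows.

For $\phi\colon\{0,1\}^k\to\{0,1\}$, let $t_\phi$ be the complete binary tree of depth $k$
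with $x_i$ at all positions of depth $i-1$ and with $a_{\phi(p)}$ at the leaf $p$.
Its flag is always $0$. So the equation
\begin{equation}\label{target}
g(t_\phi)=g(a_0)
\end{equation}
in $k$ variables is valid in $A$.

Define an algebra $B_\phi$ as follows.
Its selectors are $x_1,\dots,x_k$, and its outputs are $0$ and $1$.
Its nodes are $a_0$, $a_1$, the subterms of $t_\phi$ of sort node, and an element $\bot$.
The operation $f$ forms the term $f(x,u,v)$ if this is a subterm of $t_\phi$, and returns
$\bot$ otherwise.
The operation $g$ returns $1$ at $t_\phi$ and $0$ elsewhere.
Then \eqref{target} fails in $B_\phi$.
If a term takes a value other than $\bot$ in $B_\phi$, that value is a substitution
instance of it, so the term is read-once.

Consider an equation that is valid in $A$ and fails in $B_\phi$.
It is not of sort selector, since the valid equations of that sort are trivial.
It is not of sort node: one side would be read-once, and the claim would apply.
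So it has sort output, and it has the form $g(s)=g(t)$.
We may assume that $t_\phi$ is an instance of $s$.

Suppose that $s$ contains a node variable. Set the flags of all node variables to $1$.
Then $g(s)$ is the $Q$-value of $s$, which can be nonzero.
Hence $t$ contains a node variable too, and $g(t)$ is the $Q$-value of $t$.
As $Q$-values do not depend on flags, the claim shows that $s$ and $t$ are the same term.
This is a contradiction.

So $s$ has the same shape and the same leaves as $t_\phi$, and it determines $\phi$.
We conclude that a valid equation of sort output fails in at most two of the algebras
$B_\phi$, and that a valid equation of another sort fails in none.
By the first translation after Def.~\ref{flat}, an equation valid in $A^\flat$ fails in at
most two of the $2^{2^k}$ algebras $B_\phi^\flat$.
Each $B_\phi^\flat$ violates the translation of \eqref{target}, so it must violate some
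axiom. The bound follows.
\qed
\end{proof}

\section{Application to Variety Membership}\label{appvar}

For fixed $\bA$, the membership problem asks whether a finite algebra $B$, given by its
tables, lies in $\vc\bA$.
Kozik \cite{Koz09} showed that this problem can be 2EXPTIME-complete.
With an edge term, Thm.~\ref{main} provides short witnesses for a negative answer.

\begin{corollary}[Witnesses for non-membership]\label{member}
Let $\bA$ be a finite class of finite algebras with an edge term.
If $B\notin\vc\bA$ is generated by $k\ge1$ elements, then $B$ violates an equation of size
$2^{O(k)}$ in $O(k)$ variables that is valid in $\bA$.
Hence the membership problem for $\vc\bA$ is in coNEXPTIME.
It is in coNP if $\bA$ consists of groups with arbitrary further operations.
\end{corollary}

\begin{proof}
If $B$ satisfied $\AX_k(\bA)$, it would be a homomorphic image of the free algebra of
$\vc\bA$ on $k$ generators.
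So we can guess an equation within the stated bounds, together with an assignment that
violates it in $B$. Its validity in $\bA$ can be checked in time $2^{O(k)}$.
In general we take $k=|B|$.
In the case of groups, we first test the group axioms in $B$.
If they hold, $B$ is generated by at most $1+\log_2|B|$ elements.
\qed
\end{proof}

\section{Application to Theorem Proving}\label{appproof}

The axiom sets of \cite{Bur14} also cover equations with an arbitrary quantifier prefix.
We obtain a short axiom for these as well, if conjunction and further variables are allowed
in it. Like a quantified equation, a positive Horn sentence holds in a finite product iff it
holds in each factor.
The use of powers to encode winning strategies is familiar from quantified constraints
\cite{CMM08}.

\begin{theorem}[A short axiom for quantified formulas]\label{quant}
Let $\bA$ be a finite class of finite algebras with an edge term.
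For each $k\ge1$, one can compute a positive Horn sentence $\Psi_k$ of size $2^{O(k)}$ that
is valid in $\bA$ and implies every positive Horn sentence with $k$ quantifiers that is valid
in $\bA$. In particular, it implies all valid quantified equations in $k$ variables.
\end{theorem}

\begin{proof}
We may replace $\bA$ by the product $A$ of its members.
For $0\le i<k$, consider the algebra of all functions $A^i\to A$.
By Lemma~\ref{short}.\ref{s1}, it has a generating set $U_i$ with $2^{O(k)}$ elements.
Let $X$ be the disjoint union of $\{x_1,\dots,x_k\}$ and the sets $U_i$.
For $\bar a\in A^k$, expand $A$ to an algebra $P_{\bar a}$ by interpreting $x_i$ as $a_i$,
and $u\in U_i$ as $u(a_1,\dots,a_i)$.

Apply Thm.~\ref{ground} to the algebras $P_{\bar a}$.
This gives a set $E$ of size $2^{O(k)}$, with variables $\bar w$.
Reading $X$ as a set of variables, put
\[
\Psi_k\;=\;\exists U_0\,\forall x_1\,\exists U_1\,\forall x_2\cdots
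\exists U_{k-1}\,\forall x_k\,\forall\bar w\colon\ \bigwedge E.
\]
This sentence holds in $A$, since the functions in $U_i$ supply the witnesses.

Let $\phi$ be a positive Horn sentence that holds in $A$, with the variables
$x_1,\dots,x_k$ in this order.
For each existential $x_i$, choose a Skolem function of the preceding universal variables.
As a function $A^{i-1}\to A$, it is the value of a term $r_i$ in $U_{i-1}$.
Substitute $r_i$ for $x_i$ in the equations of $\phi$.
The results are ground $\Sigma_X$-equations valid in all $P_{\bar a}$, so they follow
from $E$.

Now let $B\models\Psi_k$. We pass through both prefixes together, choosing the values of
the $U_i$ as $\Psi_k$ permits.
If $x_i$ is universal in $\phi$, we hand its value to $\Psi_k$.
If it is existential, we give it the value of $r_i$ in $\phi$, and hand an arbitrary value
to $\Psi_k$. In the end $E$ holds, and therefore so do the equations of $\phi$.
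\qed
\end{proof}

As in Cor.~\ref{sorted}, the theorem carries over to many-sorted algebras with an edge term
on each sort. A Boolean sort with the usual junctors has such a term.

Burghardt \cite{Bur14} calls $\bA$ a class of \emph{prototype algebras} for a theory $\Theta$
if consequences of $\Theta$ can be recognized by testing them in $\bA$.
His criterion requires deriving his whole axiom set from $\Theta$.
With an edge term, one proof obligation of singly exponential size is enough.

\begin{corollary}[Prototype algebras]
Let $\bA$ be a finite class of finite algebras with an edge term.
Suppose that $\bA\models\Theta$ and $\Theta\models\Psi_k$.
Then, for every positive Horn sentence $\phi$ with $k$ quantifiers,
$\Theta\models\phi$ iff $\bA\models\phi$.
\end{corollary}

\begin{proof}
If $\Theta\models\phi$, then $\phi$ holds in the models $\bA$ of $\Theta$.
If $\bA\models\phi$, then $\Psi_k\models\phi$ by Thm.~\ref{quant}, and so
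$\Theta\models\phi$.
\qed
\end{proof}

\end{document}
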